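# THE COMPUTATION OF SPARSE JACOBIAN MATRICES WITHOUT COLORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bicoloring recovers a sparse Jacobian matrix $J$ from products $JV$ and $W^TJ$. Its nominal cost is $(t_V+t_W)q$ multiplications, where $V$ and $W$ have $t_V$ and $t_W$ columns and the computational graph has $q$ edges. We ask whether this is the right price for a sparsity pattern, assuming that the graph is available and that the zeros of $J$ come from missing paths. If any pair $V,W$ determines all matrices with the pattern, then pruned forward and reverse sweeps compute $J$ with at most $(t_V+t_W)q$ multiplications and no coloring, substitution, or subtraction. If the sweeps may meet inside the graph, then $\beta(\beta+1)q$ multiplications suffice, where $\beta$ is the order of the largest full square submatrix. In the worst case $\beta q/2$ are necessary. The cheapest arrangement of such sweeps is found by a minimum cut. For almost all $n$-by-$n$ patterns the worst-case cost of subtraction-free computation is $\Theta(\log^2 n)\,q$, whereas $t_V+t_W=\Omega(n)$.

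**Key words.** sparse Jacobian matrices, automatic differentiation, bicoloring, partition problem, Jacobian accumulation, minimum cut

**AMS subject classifications.** 65D25, 65F50, 68Q17, 90C27

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be evaluated by a program whose computational graph has $q$ edges, and suppose that its Jacobian matrix $J$ is sparse. Coleman and Verma [4], and independently Hossain and Steihaug [8], proposed to recover $J$ from a pair $(W^TJ,JV)$ computed by automatic differentiation (AD). We call any method of this form a *compression*. If $V$ and $W$ have $t_V$ and $t_W$ columns, the products cost $(t_V+t_W)q$ multiplications. In [4] the matrices come from a bicoloring of the rows and columns. Minimizing the number of colors is NP-hard, and the more economical variant needs a substitution process that can amplify rounding errors.

Before coloring, Coleman and Verma divide $J$ along a staircase into two parts $[J_C|J_R]$. Their algorithm MNCO steers this division by the quantity

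$$\rho(J_C)+\rho(J_R^T), \tag{1.1}$$

where $\rho(A)$ is the largest number of nonzeros in a row of $A$. There, (1.1) is only a lower bound on the number of colors used afterward. Their measure of efficiency, however, is arithmetic work. Can (1.1) be attained in that measure? More generally, how much arithmetic does a sparsity pattern require?

We assume throughout that the computational graph is available and that sparsity is *structural*: an entry counts as zero only if no path joins its column to its row. We prove the following.

1. The bound (1.1) is attained for every staircase, by a method that uses only additions and multiplications (Theorem 4.1).
2. For a suitable staircase, the same method costs at most $(t_V+t_W)q$, for every real pair $V,W$ that determines all matrices with the pattern (Theorem 4.4).
3. If forward and reverse sweeps may meet inside the graph, then $\beta(\beta+1)q$ multiplications suffice, where $\beta$ is the order of the largest full square submatrix (Theorem 5.1). Consequently, a family of patterns guarantees Jacobians at a constant multiple of the cost of $F$ exactly when $\beta$ is bounded on the family (Theorem 5.2).
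4. These methods belong to one class, whose cheapest member is found in polynomial time (Theorem 3.2).

For example, suppose the pattern is the incidence matrix of a projective plane of order $r$. Every compression needs $r+1$ products, yet $2q$ multiplications suffice for every program with this pattern.

Recent coloring algorithms are described in [13]. For general real $V,W$, Musco and Ramesh [14] show that $d$ products are necessary and $2d$ sufficient, where $d$ is the degeneracy of the bipartite graph of the pattern. Their recovery solves a sequence of linear systems, subtracting the entries already found. Our second result costs no more than the best compression and has no recovery step. Our third can go far below their lower bound because it works inside the graph.

One-sided methods without coloring are well known. Sparse forward and reverse modes cost at most $\rho(J)q$ and $\rho(J^T)q$ [7, Chap. 7]. Bell and Kristensen [2] give a reverse subgraph method, with one example where it beats coloring by a factor of order $n$ and another where it loses to bicoloring by such a factor. Our class contains these methods and removes the loss. In database theory, Hu [9] multiplies a fixed number of sparse matrices in time $O(q\sqrt{nnz(J)})$, where $q$ is the total input size. Our bounds imply $q\sqrt{nnz(J)}$ multiplications at any depth. Finally, vertex elimination is a different class of accumulation methods, over which optimization is NP-hard [3]; see [5] for algorithms.

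Section 2 fixes the model. Section 3 defines our class of methods and solves its optimization problem. Section 4 treats staircases. Section 5 proves the bound in terms of $\beta$ and the lower bounds, section 6 considers roundoff, and section 7 records what remains open.

## 2. Basics of the model

A *computational graph* $\mathcal D$ is a directed acyclic graph with $q\ge1$ edges and no isolated vertices. Its sources are identified with columns $j$ and its sinks with rows $i$. Each edge $e$ carries an elementary partial derivative $c_e$. Write $c_P$ for the product of the labels along a path $P$. By the chain rule,

$$J_{ij}=\sum_{P:\,j\to i}c_P .$$

The *pattern* $S=S(\mathcal D)$ is the set of pairs $(i,j)$ for which there is such a path. We call these pairs nonzeros, and write $\mathcal D_{ij}$ for the union of all paths from $j$ to $i$.

For a vertex $v$, let $C(v)$ be the set of sources that reach $v$, and $R(v)$ the set of sinks reached from $v$. For an edge $e=(u,v)$, put $C(e)=C(u)$ and $R(e)=R(v)$. Then $e$ lies in $\mathcal D_{ij}$ exactly when $(i,j)\in R(e)\times C(e)$. Every vertex and every edge therefore defines a full submatrix:

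$$R(v)\times C(v)\subseteq S,\qquad R(e)\times C(e)\subseteq S. \tag{2.1}$$

Let $\dot v_j$ be the sum of $c_P$ over paths from $j$ to $v$, and $\bar v_i$ the sum over paths from $v$ to $i$. These equal $1$ at $v=j$ and $v=i$, respectively. Elsewhere they satisfy the forward and reverse recurrences

$$\dot v_j=\sum_{\substack{e=(u,v)\\ j\in C(e)}}c_e\dot u_j,\qquad \bar u_i=\sum_{\substack{e=(u,v)\\ i\in R(e)}}\bar v_i\,c_e . \tag{2.2}$$

The *cost* of a method is the number of multiplications it performs once the labels are known. We do not charge for planning, which is done once per graph, as coloring is done once per pattern. Following [4, §2], we charge $q$ for each column of $V$ or $W$. We charge nothing for recovering $J$ from the products.

## 3. Partition problems and minimum cuts

An example shows how the two modes can share the work without compression. Put $s_1=y_1=x_1$, and for $k=2,\dots,n$ let

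$$s_k=\psi_k(s_{k-1},x_k),\qquad y_k=\varphi_k(y_{k-1}),\qquad F_k=y_kx_k .$$

With $F_1=s_n$, the Jacobian has the arrowhead pattern of [4, (3.1)], and $q=5(n-1)$. Sparse forward mode spends $n(n-1)/2$ multiplications on the chain $s$. Sparse reverse mode spends as many on the chain $y$. The bicoloring in [4] costs $3q$.

Suppose instead that we compute row 1 in reverse and the other rows forward, forming only the terms of (2.2) that these entries need. Each edge is then used once, and the cost is $q$.

In general we also allow the two modes to meet partway along a path.

**Definition 1.** A *plan* assigns to each $(i,j)\in S$ a set $Z_{ij}$ of vertices of $\mathcal D_{ij}$ that does not contain $i$ and is closed under taking predecessors in $\mathcal D_{ij}$. For each edge $e=(u,v)$ of $\mathcal D_{ij}$, the plan forms

- the *forward product* $c_e\dot u_j$, if $u\in Z_{ij}$;
- the *reverse product* $\bar v_ic_e$, if $u\notin Z_{ij}$;
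- the *joining product* $\bar v_i\cdot(c_e\dot u_j)$, if $u\in Z_{ij}$, $v\notin Z_{ij}$, and $v\ne i$.

A forward product is formed once per pair $(e,j)$, however many entries ask for it. A reverse product is formed once per pair $(e,i)$. The cost of the plan is the number of products formed.

**Lemma 3.1.** *A plan computes $J$ using only its products and at most as many additions.*

*Proof.* If $u\in Z_{ij}$, every term of the recurrence for $\dot u_j$ belongs to an edge of $\mathcal D_{ij}$ with its tail in $Z_{ij}$. It is therefore a forward product of the plan. Likewise, if $v$ is a vertex of $\mathcal D_{ij}$ outside $Z_{ij}$, every term of the recurrence for $\bar v_i$ is a reverse product. Moreover, the successors of $v$ in $\mathcal D_{ij}$ are outside $Z_{ij}$. Thus the forward products can be formed in topological order, and the reverse products in the opposite order.

If $Z_{ij}$ is empty, the reverse recurrence at $j$ gives $J_{ij}$. Otherwise $j\in Z_{ij}$, and each path from $j$ to $i$ leaves $Z_{ij}$ exactly once. Hence

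$$J_{ij}=\sum \bar v_i\,(c_e\dot u_j), \tag{3.1}$$

summed over the edges $e=(u,v)$ of $\mathcal D_{ij}$ that leave $Z_{ij}$. Each term is a joining product or, when $v=i$, a forward product. Every product is a term of at most one sum, which bounds the additions. $\square$

A plan is a *split* if each $Z_{ij}$ is either empty or contains every vertex of $\mathcal D_{ij}$ except $i$. A split is thus a partition of $S$ into a forward part $J_C$ and a reverse part $J_R$. It has no joining products.

The following problem takes the place of the bipartition problems of [4].

*The planning problem.* Given $\mathcal D$, find a plan of minimum cost.

**Theorem 3.2.** *The planning problem reduces to one minimum cut computation in a network with $O(q|S|)$ nodes and arcs. The same holds if only splits are allowed, or if the three kinds of product have different nonnegative weights.*

*Proof.* We use three families of variables with values in $\{0,1\}$:

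- $z_{ijv}$, for $v\ne i$ in $\mathcal D_{ij}$, indicates that $v\in Z_{ij}$;
- $f_{ej}$, for $j\in C(e)$, indicates that the forward product is formed;
- $g_{ei}$, for $i\in R(e)$, indicates that the reverse product is *not* formed.

For every $(i,j)\in S$ and every edge $e=(u,v)$ of $\mathcal D_{ij}$, impose

$$g_{ei}\le z_{iju}\le f_{ej},\qquad\text{and}\qquad z_{ijv}\le z_{iju}\quad\text{if }v\ne i .$$

The last constraints say that $z$ describes a plan. For fixed $z$, the minimum over $f$ and $g$ of

$$\sum f_{ej}+\sum(1-g_{ei})+\sum_{(i,j)\in S}\ \sum_{\substack{(u,v)\in\mathcal D_{ij}\\ v\ne i}}(z_{iju}-z_{ijv})$$

is the cost of that plan.

We are minimizing a linear function of binary variables subject to constraints of the form $y\le y'$. This is the closure problem. Picard [15] reduces it to a minimum cut in a network whose size is linear in the number of variables and constraints. Weights multiply the three sums. For splits, identify all the variables $z_{ijv}$ that have the same $(i,j)$. $\square$

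Sparse forward and reverse modes are the splits with $J_R=\emptyset$ and $J_C=\emptyset$.

A direct bicoloring also gives a split: let $J_C$ consist of the entries read from $JV$. Suppose this split forms the forward product $(e,j)$, on behalf of row $i$. By (2.1), every column of $C(e)$ has a nonzero in row $i$, so no other column of $C(e)$ is in the group of $j$. The number of forward products on $e$ is therefore at most the number of column groups meeting $C(e)$. The same holds for rows. Thus the best split costs no more than a direct bicoloring, even if the latter skips all multiplications by structural zeros.

## 4. Staircases

We now compare splits with substitution and with arbitrary real matrices $V,W$. Only splits of a special shape are needed.

**Definition 2.** Real labels $\pi_i$ on the rows and $\sigma_j$ on the columns define the *staircase*

$$J_C=\{(i,j)\in S:\sigma_j>\pi_i\},\qquad J_R=S\setminus J_C .$$

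The partitions produced by MNCO are staircases. Label each row and column by the step at which it is removed, and give a larger label to those never removed.

### 4.1. Attaining the lower bound

For each edge $e$, choose a row $i_e\in R(e)$ with the least label and a column $j_e\in C(e)$ with the least label.

**Theorem 4.1.** *For a staircase, the number of forward products on $e$ is at most the number of nonzeros in row $i_e$ of $J_C$. The number of reverse products on $e$ is at most the number in column $j_e$ of $J_R$. In particular, the cost is at most*

$$\bigl(\rho(J_C)+\rho(J_R^T)\bigr)\,q .$$

*Proof.* Suppose the forward product $(e,j)$ is formed. Then $j\in C(e)$ and $\sigma_j>\pi_i$ for some $i\in R(e)$, so $\sigma_j>\pi_{i_e}$. By (2.1), $(i_e,j)\in S$. Hence $(i_e,j)\in J_C$.

Similarly, if the reverse product $(e,i)$ is formed, then $\pi_i\ge\sigma_{j_e}$ and $(i,j_e)\in S$. Hence $(i,j_e)\in J_R$. $\square$

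The method is a small change to the sparse modes. Two scalar sweeps compute $\pi(v)=\min_{i\in R(v)}\pi_i$ and $\sigma(v)=\min_{j\in C(v)}\sigma_j$ at every vertex. The forward sweep then passes component $j$ along $(u,v)$ only if $\sigma_j>\pi(v)$. The reverse sweep passes component $i$ only if $\pi_i\ge\sigma(u)$.

### 4.2. Comparison with compression

Theorem 4.1 alone does not match every bicoloring. Consider the block diagonal pattern with three blocks: a full $1$-by-$4$ matrix, the vertex-edge incidence matrix of $K_4$, and a full $4$-by-$2$ matrix. Since $K_4$ is the union of two paths, substitution succeeds with one row color and two column colors.

Now take a staircase with $\rho(J_C)\le a$ and $\rho(J_R^T)\le b$. The least label in a block belongs either to a row with at most $a$ nonzeros or to a column with at most $b$. The three blocks exclude every nonnegative integer pair with $a+b=3$. Thus (1.1) is at least $4$.

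We overcome this by averaging over a family of staircases.

**Definition 3.** For real $a,b\ge0$, a pattern $S$ is *$(a,b)$-sparse* if

$$|S\cap(R\times C)|\le a|R|+b|C|$$

for all sets $R$ of rows and $C$ of columns. Let $\delta(S)$ be the least value of $a+b$ for which this holds.

Say that $V,W$ *determine* $S$ if the map $A\mapsto(W^TA,AV)$ is injective on real matrices supported in $S$. Direct and substitution bicolorings both have this property. The next lemma is the dimension count also used in [14].

**Lemma 4.2.** *If $V,W$ determine $S$, then $S$ is $(t_V,t_W)$-sparse.*

*Proof.* If $A$ is supported in $S\cap(R\times C)$, then $AV$ vanishes outside the rows $R$, and $W^TA$ vanishes outside the columns $C$. A space of dimension $|S\cap(R\times C)|$ therefore injects into one of dimension $t_V|R|+t_W|C|$. $\square$

We next turn this count into labels. The idea is related to Zermelo's representation of tournament scores by player ratings [17].

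**Lemma 4.3.** *Let $S$ be $(a,b)$-sparse, and let $h(t)=\min(1,\max(0,t))$. There are labels $\pi_i,\sigma_j$ such that the numbers $x_{ij}=h(\sigma_j-\pi_i)$ satisfy*

$$\sum_{j:(i,j)\in S}x_{ij}\le a\quad\text{for all }i,\qquad \sum_{i:(i,j)\in S}(1-x_{ij})\le b\quad\text{for all }j. \tag{4.1}$$

*Proof.* Let each nonzero supply one unit, to be divided between its row and its column. Give each row capacity $a$ and each column capacity $b$. By the supply-demand theorem [6], all units can be placed provided that every set of nonzeros is no larger than the total capacity of the rows and columns it meets. Sparsity gives this condition. Hence (4.1) has a solution in $[0,1]^S$.

Among these solutions, let $x$ minimize $\frac12\sum x_{ij}^2$. The objective is convex and the constraints are linear. There are therefore Lagrange multipliers $\pi_i,\sigma_j\ge0$ for (4.1) such that $x$ minimizes

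$$\sum_{(i,j)\in S}\Bigl(\tfrac12x_{ij}^2+(\pi_i-\sigma_j)x_{ij}\Bigr)$$

over the whole cube $[0,1]^S$. Minimizing each term separately gives $x_{ij}=h(\sigma_j-\pi_i)$. $\square$

**Theorem 4.4.** *Let the pattern $S$ of $\mathcal D$ be $(a,b)$-sparse, and let $w_1,w_2\ge0$. There is a staircase whose numbers $N_f$ and $N_r$ of forward and reverse products satisfy*

$$w_1N_f+w_2N_r\le(w_1a+w_2b)\,q .$$

*In particular, some staircase costs at most $\delta(S)\,q$. This is at most $(t_V+t_W)q$ for every pair $V,W$ that determines $S$.*

*Proof.* Take the labels of Lemma 4.3. Choose $\theta$ uniformly in $(0,1)$, and use the staircase with row labels $\pi_i+\theta$ and column labels $\sigma_j$. A nonzero $(i,j)$ lies in $J_C$ when $\theta<\sigma_j-\pi_i$, which has probability $x_{ij}$.

All row labels move together, so $i_e$ and $j_e$ can be chosen independently of $\theta$. By Theorem 4.1 and (4.1), the expected numbers of forward and reverse products on $e$ are at most

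$$\sum_jx_{i_ej}\le a\qquad\text{and}\qquad\sum_i(1-x_{ij_e})\le b .$$

Sum over the edges with weights $w_1,w_2$. Some $\theta$ does at least as well as the expectation. The last statement follows from Lemma 4.2. $\square$

The weights cover the case, raised in [4, §7], in which the two modes have different unit costs.

The construction takes polynomial time. Any solution of (4.1) in $[0,1]^S$ implies $(a,b)$-sparsity, by summing $x_{ij}+(1-x_{ij})$ over a submatrix. Thus $\delta(S)$ is the value of a linear program. The labels come from a convex quadratic program [12] and depend only on the pattern. As $\theta$ varies, there are at most $|S|+1$ staircases to compare.

In the notation of [4, (3.2)], we have extended the chain of chromatic numbers to

$$\delta(S)\le\chi_c\le\chi_p .$$

Also, any submatrix has at most $\sqrt{|S|}\sqrt{|R||C|}\le\frac12\sqrt{|S|}\,(|R|+|C|)$ nonzeros. Hence $\delta(S)\le\sqrt{|S|}$, which gives the bound quoted in section 1.

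### 4.3. How to find the pattern

Propagating the sets $C(v)$ or $R(v)$ takes quadratic time on the example of section 3. This expense can also be avoided. The following algorithm combines truncated propagation, as in [1], with removal in rounds, as in [14]. A *line* is a row or a column.

1. Let $R$ and $C$ contain all rows and columns, and set $k=1$.
2. For $\ell=1,2,\dots$, while any line remains:
   - Find the lines with at most $k$ nonzeros in $S\cap(R\times C)$, and report those nonzeros.
   - Label these rows $2\ell$ and these columns $2\ell+1$, and remove them.
   - If fewer than half of the remaining lines were removed, double $k$.

**Theorem 4.5.** *Given only $\mathcal D$, this algorithm finds $S$ and a staircase with $\rho(J_C),\rho(J_R^T)\le8\delta(S)$, in time $O(\delta(S)\,q\log(m+n))$.*

*Proof.* Write $\delta=\delta(S)$, and note that $1\le\delta\le n$. In each round, propagate $C(v)\cap C$ forward as a sorted list, replacing it by a flag as soon as it exceeds $k$ elements. Successors of flagged vertices are flagged. This finds the required rows and their nonzeros in time $O(kq)$. Columns are handled in reverse.

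The remaining matrix has at most $\delta(|R|+|C|)$ nonzeros, each lying in two lines. If $k\ge4\delta$, fewer than half of the lines have more than $k$ nonzeros. Hence $k$ stays below $8\delta$, and there are $O(\log(m+n))$ rounds.

Each nonzero is reported when the first of its two lines is removed. The entries of a row in $J_C$, or of a column in $J_R$, are all present when that line is removed. There are at most $k$ of them. $\square$

## 5. Worst-case performance

Splits cannot improve much on $\delta(S)$ in the worst case. Put

$$\alpha(S)=\max_{R,C}\frac{|S\cap(R\times C)|}{|R|+|C|},$$

so that $\delta(S)\le2\alpha(S)$, and take a submatrix attaining the maximum. For each of its rows, build a path of length $L$ that is fed by the columns of that row and ends at the row. For each of its columns, build a path of length $L$ that starts at the column and feeds its rows. Every nonzero requires $L$ products of its own in either mode. As $L\to\infty$, every split costs at least $(\alpha(S)-o(1))q$.

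Joining products remove this obstacle.

### 5.1. Full submatrices

Let $\beta(S)$ be the largest $k$ such that $S$ contains a full $k$-by-$k$ submatrix. The threshold in the next proof comes from the lower bound of Nechiporuk, Mehlhorn, and Pippenger for rectifier networks; see [11]. Here it yields an algorithm.

**Theorem 5.1.** *Let $s,t\ge1$. If the pattern of $\mathcal D$ has no full submatrix with $t+1$ rows and $s+1$ columns, then some plan costs at most $s(t+1)q$. In particular, some plan costs at most $\beta(\beta+1)q$.*

*Proof.* Let $Z_{ij}$ consist of the vertices $v\ne i$ of $\mathcal D_{ij}$ with $|C(v)|\le s$. The sets $C(v)$ grow along paths, so this is a plan. By (2.1), $|C(v)|>s$ implies $|R(v)|\le t$.

Consider an edge $(u,v)$. If $|C(u)|>s$, it carries only reverse products, and at most $t$ of them. Otherwise it carries at most $s$ forward products and no reverse products. It carries joining products only if $|C(v)|>s$, and then their number is $|C(u)||R(v)|\le st$. $\square$

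For lower bounds we regard the labels $c_e$ as independent indeterminates. Vertices may have any number of incoming edges, each of which counts toward $q$.

**Definition 4.** Let $\mu(\mathcal D)$ be the least number of multiplications and divisions in a straight-line program that computes $J$ using $+,-,\times,/$ and real constants. The *price* of a nonempty pattern $S$ is

$$p(S)=\sup\{\mu(\mathcal D)/q(\mathcal D):\ S(\mathcal D)\subseteq S\}.$$

Define $p^+(S)$ in the same way for *subtraction-free* programs, which use only $+$, $\times$, and positive constants.

Let $S^{(w)}$ be obtained from $S$ by replacing each position with a $w$-by-$w$ block, full or zero accordingly.

**Theorem 5.2.** *Let $S$ be a nonempty pattern, with $\alpha,\beta,\delta$ as above. Then*

$$\frac\beta2\le p(S)\le p^+(S)\le\min\{\delta,\ \beta(\beta+1)\}, \tag{5.1}$$

*and, for every $w\ge1$,*

$$\frac{w^2\alpha}{w+\alpha}\le p(S^{(w)})\le\delta(S^{(w)})\le2w\alpha . \tag{5.2}$$

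*Proof.* The upper bounds in (5.1) follow from Theorems 4.4 and 5.1, since $\delta$ and $\beta$ do not increase on subpatterns. For the last inequality in (5.2), take a solution of (4.1) with $a=b=\alpha$ and copy $x_{ij}$ throughout block $(i,j)$. This shows that $S^{(w)}$ is $(w\alpha,w\alpha)$-sparse.

For the lower bounds, suppose that every source-to-sink path of $\mathcal D$ has at least two edges. Distinct entries of $J$ have no monomial in common. Hence the nonzero entries, the labels $c_e$, and $1$ are linearly independent. Every value in a program lies in the linear span of $1$, the labels, and the results of the multiplications and divisions. Therefore $\mu(\mathcal D)\ge|S(\mathcal D)|$.

For (5.1), join the columns of a full $\beta$-by-$\beta$ submatrix to a single vertex, and join that vertex to its rows. This graph has $2\beta$ edges and $\beta^2$ nonzeros.

For (5.2), take $R,C$ attaining $\alpha$, with $k=\alpha(|R|+|C|)$ nonzeros. For $j\in C$, let the $w$ columns of block $j$ feed a vertex $u_j$. For $i\in R$, let a vertex $v_i$ feed the $w$ rows of block $i$. Add an edge $(u_j,v_i)$ for each nonzero $(i,j)$ of the submatrix. This graph has $k+wk/\alpha$ edges and $w^2k$ nonzeros. $\square$

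By (5.1), the price is bounded on a family of patterns if and only if $\beta$ is bounded on it. Both upper bounds are also close to best possible, even against programs that subtract and divide.

- For any fixed $S$, (5.2) shows that staircases are worst-case optimal on $S^{(w)}$ within a factor $2+o(1)$ as $w\to\infty$.
- The constant in Theorem 4.4 cannot be lowered. A full $m$-by-$a$ pattern is $(a,0)$-sparse, and a single intermediate vertex gives $p\ge am/(a+m)$, which tends to $a$.
- Let $S$ be the incidence pattern of a projective plane of order $r$. It has no full $2$-by-$2$ submatrix, so $\beta(S^{(w)})=w$, while $\alpha(S)=(r+1)/2$. Letting $r\to\infty$ in (5.2) gives

$$w^2\le\sup\{p(S):\beta(S)=w\}\le w^2+w .$$

### 5.2. Random patterns

For subtraction-free programs, the order $\beta^2$ is also typical. The first lemma uses the standard monomial argument for such programs [10, 16].

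**Lemma 5.3.** *Suppose every source-to-sink path in $\mathcal D$ has three edges, and any two such paths with the same endpoints are edge-disjoint. Then a subtraction-free program for $J$ has at least as many multiplications as $\mathcal D$ has source-to-sink paths.*

*Proof.* Discard the steps that lead to no output, and let $g$ be the polynomial computed at a remaining step. Follow a route from this step to an output $J_{ij}$. Since nothing cancels, there is a monomial whose product with each monomial of $g$ occurs in $J_{ij}$. If $g$ contains a monomial of degree three, that multiplier is $1$. In that case all monomials of $g$ occur in one entry of $J$.

For each source-to-sink path $P$, consider the first step whose result contains $c_P$. This step is a multiplication $g_1g_2$. Moreover $c_P=M_1M_2$, where $M_1$ and $M_2$ are monomials of $g_1$ and $g_2$. Neither equals $c_P$, so both have positive degree.

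Suppose that $P'$ has the same first step, with $c_{P'}=M_1'M_2'$. Then $c_P$, $c_{P'}$, and $M_1M_2'$ occur in the same entry. The path corresponding to $M_1M_2'$ shares an edge with $P$ and an edge with $P'$. It therefore equals both, and $P=P'$. $\square$

**Lemma 5.4.** *Let $1\le k\le\min(m,n)$. Suppose that any $k$ columns of $S$ have nonzeros in at least $k^3$ common rows, and any $k$ rows have nonzeros in at least $k^3$ common columns. Then $p^+(S)\ge k^2/3$.*

*Proof.* Let $N$ be the number of full $k$-by-$k$ submatrices $R\times C$.

Fix $C$, and let $r\ge k^3$ be its number of common rows. There are $M=\binom rk$ choices of $R$. Each meets at most

$$k\binom{r-1}{k-1}=\frac{k^2M}{r}\le\frac Mk$$

of these choices, itself included. A greedy assignment therefore divides them into at most $M/k$ classes of pairwise disjoint sets. For each class, create a vertex fed by the $k$ columns of $C$. Over all $C$ this uses at most $N$ edges.

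Symmetrically, for each $R$ divide its sets $C$ into classes, and for each class create a vertex feeding the $k$ rows of $R$. This also uses at most $N$ edges.

Finally, for each full submatrix $R\times C$, add an edge from the vertex of $C$ whose class contains $R$ to the vertex of $R$ whose class contains $C$. The resulting graph has its pattern inside $S$, at most $3N$ edges, and $k^2N$ source-to-sink paths.

Two distinct paths from $j$ to $i$ correspond to distinct submatrices $R\times C$ and $R'\times C'$, both containing $(i,j)$. If they shared their first intermediate vertex, then $C=C'$, and $R,R'$ would be distinct members of one class. This is impossible, since both contain $i$. The same argument applies to the second intermediate vertex. Lemma 5.3 now gives the result. $\square$

**Theorem 5.5.** *Let each position of an $n$-by-$n$ pattern $S$ be nonzero independently with probability $\eta$, where $1/n\le\eta\le1/2$. Put $\lambda=\log n/\log(1/\eta)$. With probability tending to $1$ as $n\to\infty$,*

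$$\frac{\lambda^2}{48}\le p^+(S)\le12\lambda^2,$$

*while every pair $V,W$ that determines $S$ has $t_V+t_W\ge\eta n/2$.*

*Proof.* Note that $1\le\lambda\le\log_2n$ and $\eta^\lambda=1/n$. With probability tending to $1$ we have $|S|\ge\eta n^2/2$. Lemma 4.2 then gives the last claim.

For $k=\lceil3\lambda\rceil$, the expected number of full $k$-by-$k$ submatrices is at most $n^{2k}\eta^{k^2}\le n^{-k}$. Thus $\beta\le3\lambda$ with probability tending to $1$, and (5.1) gives the upper bound.

If $\lambda<2$, the lower bound follows from $p^+(S)\ge1/2$. Otherwise take $k=\lfloor\lambda/2\rfloor\ge\lambda/4$. The number of common rows of $k$ given columns is binomial with mean at least $\sqrt n$. By the Chernoff bound, it is below $\sqrt n/2$ with probability at most $e^{-\sqrt n/8}$. The same holds with rows and columns exchanged. There are at most $2n^k$ sets to consider, and $k^3\le\sqrt n/2$ for large $n$. Hence Lemma 5.4 applies with probability tending to $1$. $\square$

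Taking $\eta=1/2$ gives the statement about almost all patterns in the abstract.

## 6. Plans and roundoff

Under substitution, an entry inherits errors from other entries. The bound in [4, Theorem 6.2] grows with $m+n$ and involves a quantity $\epsilon_{max}$ that is not controlled there. Under a plan, the error in $J_{ij}$ depends only on $\mathcal D_{ij}$.

**Theorem 6.1.** *Regard the labels as exact data, and suppose that each arithmetic operation has relative error at most $\epsilon$. Let $q_{ij}$ be the number of edges of $\mathcal D_{ij}$. The entries computed by any plan satisfy*

$$|\widehat J_{ij}-J_{ij}|\le\bigl((1+\epsilon)^{q_{ij}+1}-1\bigr)\sum_{P:\,j\to i}|c_P| .$$

*Proof.* The computed entry is the sum of the terms $c_P$, each multiplied by one factor in $[1-\epsilon,1+\epsilon]$ for every operation through which it passes. We count these operations, taking degrees in $\mathcal D_{ij}$.

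At a vertex of $P$ in $Z_{ij}$ other than $j$, there is one multiplication followed by a sum. The number of operations is at most the in-degree. At a vertex outside $Z_{ij}$, it is at most the out-degree. Formula (3.1), when used, contributes at most one more than the number of edges leaving $Z_{ij}$.

These counts concern disjoint sets of edges, so their total is at most $q_{ij}+1$. $\square$

For a split, each entry is produced by exactly the nontrivial operations that forward or reverse mode would use for it with a coordinate vector as seed. Theorem 4.4 therefore achieves the operation count of substitution with the accuracy of direct determination.

## 7. Concluding remarks

With access to the computational graph, and with structural sparsity, the staircase of Coleman and Verma is enough by itself. Their lower bound (1.1) becomes an upper bound on the work, and a suitable staircase matches every compression. Once the sweeps may meet, the largest full submatrix decides whether a pattern guarantees a cheap Jacobian.

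Our results are operation counts, and we report no timings. Compression uses regular, dense vectors and needs only an interface for products. It may therefore run faster on a given machine. It can also exploit zeros caused by cancellation, which our model counts as nonzeros.

Two questions remain open. First, (5.1) determines the price of an arbitrary pattern only up to a square. We have matching orders for block patterns with large blocks and, without subtraction, for random patterns. Second, Theorem 4.4 compares with the nominal cost $(t_V+t_W)q$. For direct bicolorings, section 3 shows that the comparison survives when multiplications by structural zeros are skipped. We do not know whether the best plan keeps this advantage over substitution.
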